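\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rng}{rng}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\ensuremath{\mathcal{M}_C}}
\newcommand{\ubevs}{\textsc{Ubev-S}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Proof That UBEV-S Identifies Bandit Structure in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans many steps ahead should not pay for its horizon when its actions have no effect on the future. Zanette and Brunskill showed that \ubevs{}, an algorithm for Markov decision processes (MDPs), has this property: on a tabular contextual bandit its regret is $\tilde O(\sqrt{SAT})$ in the dominant term. We give a short, self-contained proof of their theorem, with smaller lower order terms. A truncation of the optimal value function proves optimism in a few lines, and a single recursion then yields both the bandit bound and the MDP bound.
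\end{abstract}

\section{Introduction}
Whoever applies reinforcement learning has to decide whether actions influence future states. If they do not, the problem is a contextual bandit, and with $S$ states, $A$ actions and $T$ timesteps the best possible regret is of order $\sqrt{SAT}$. If they do, the problem is an MDP, and the worst-case regret also grows with the horizon $H$. One would rather leave this decision to the algorithm. \citet[Theorem~1]{ZB18} proved that this is possible with \ubevs{}, a variant of \textsc{Ubev} \citep{DLB17}. On a contextual bandit whose rarest context has probability $\mu_{\min}$, with probability at least $1-\delta$ and for all $T$, its regret is at most both
\begin{equation}\label{eq:old}
\tilde O\left(\sqrt{SAT}+\frac{S^2AH^{5/2}}{\sqrt{\mu_{\min}}}+\frac{SAH^2}{\mu_{\min}}\right)
\quad\text{and}\quad
\tilde O\left(H\sqrt{SAT}+S^2AH^2+S^{3/2}AH^3\right).
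\end{equation}

Their proof, the only one we know of, derives the two bounds separately. It takes eighteen lemmas, imports six families of failure events from \citet{DLB17}, and sorts both the state-action pairs and the episodes into good and bad ones. One obstacle is that the exploration bonus scales with the range of the \emph{optimistic} value function $\tilde V$, while the usual confidence interval scales with the range of the \emph{optimal} value function $V^*$, which may be larger. They close this gap with a correction term and a convergence argument. Later analyses that adapt to bandit structure \citep{ZB19,SJ19} concern other algorithms and do not imply \eqref{eq:old} for \ubevs{}.

Our main observation is that the gap need not be closed. Raise every entry of $V^*$ that lies below $\min\tilde V$ to that level. The resulting vector lies between $V^*$ and $\tilde V$, and the bonus already pays for its range. It depends on the data through one threshold only, so a confidence band for a distribution function controls its estimation error. This proves optimism with no help from the correction term. The same vector can be inserted in the recursion of \citet{AOM17}, and that one recursion bounds both the regret and the range of $\tilde V$.

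We first recall the setting and the algorithm, then state and prove the theorem, and finally discuss related work.

\section{Notation and Setup}
We consider a stationary episodic MDP with $S$ states, $A$ actions and horizon $H$. Playing the pair $x=(s,a)$ yields a random reward in $[0,1]$ with mean $r(x)$ and a next state drawn from the probability vector $p(x)=p(\cdot\mid x)$. A policy $\pi$ maps a state and a timestep $t\in[H]$ to an action. Its value function is $V^\pi_t$, the optimal one is $V^*_t$, and both vanish for $t=H+1$.

In episode $k$ the agent chooses a policy $\pi_k$, is given an initial state $s_{1k}$, and visits the pairs $x_{tk}=(s_{tk},\pi_k(s_{tk},t))$. Let $\mathcal H_k$ be the history up to and including the choice of $\pi_k$. The initial state may depend on $\mathcal H_k$ in any way. After $K$ episodes, that is $T=KH$ timesteps,
\[
\Regret(K)=\sum_{k=1}^K \big(V_1^*(s_{1k})-V_1^{\pi_k}(s_{1k})\big).
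\]
For a vector $V$ we write $\rng V=\max V-\min V$, and $V\vee\theta$ for its entrywise maximum with a number $\theta$. Inequalities between vectors are entrywise, and $y_+=\max\{y,0\}$. Given a failure tolerance $\delta\in(0,1]$, we put $L=2\ln(27SAT/\delta)$. The notation $\tilde O$ hides powers of $L$.

\section{Contextual Bandits as MDPs}
Let \MC{} be an MDP with $p(x)=\mu$ for all $x$, and let $\mu_{\min}=\min_s\mu(s)\le 1/S$. The bandit bounds are vacuous unless $\mu_{\min}>0$. Set $t_0=1$ if the initial state is drawn from $\mu$ like the other contexts, or from any distribution whose entries are at least $\mu_{\min}$. Set $t_0=2$ if the initial states are arbitrary. Then
\begin{equation}\label{eq:bandit}
\rng V_t^*\le 1\ \text{ for all } t,
\qquad
\Prob(s_{tk}=s\mid\mathcal H_k)\ge\mu_{\min}\ \text{ for all $s$ and all } t\ge t_0 .
\end{equation}
The first property holds because $V^*_t(s)=\max_a r(s,a)+\mu^\top V^*_{t+1}$.

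\section{The UBEV-S Algorithm}
Let $n(x)$ be the number of visits to $x$ before episode $k$, and let $\hat r(x)$ and $\hat p(x)$ be the empirical reward and transition vector. We add a subscript $k$ only when several episodes are involved. Define
\[
\phi(x)=\sqrt{\frac{2\ln\ln\max\{e,n(x)\}+\ln(27HSA/\delta)}{n(x)}} .
\]
Starting from $\tilde V_{H+1}=0$, \ubevs{} computes, for $t=H,\dots,1$ and each $x=(s,a)$,
\begin{align}
c_t(s)&=\min\{H-t,\ \rng\tilde V_{t+1}+\phi^+\},\notag\\
Q_t(x)&=\min\{1,\ \hat r(x)+\phi(x)\}+\min\{\max\tilde V_{t+1},\ \hat p(x)^\top\tilde V_{t+1}+c_t(s)\phi(x)\}.\label{eq:Q}
\end{align}
It sets $\tilde V_t(s)=\max_aQ_t(s,a)$ and takes any maximizer as $\pi_k(s,t)$. An unvisited pair has $\phi(x)=\infty$ and $Q_t(x)=1+\max\tilde V_{t+1}$. The correction $\phi^+\ge0$ may depend on $s$, $t$ and $k$. By induction $0\le\tilde V_{t+1}\le H-t$, so
\begin{equation}\label{eq:c}
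\rng\tilde V_{t+1}\le c_t(s)\le H-1 .
\end{equation}
The correction is $4\sqrt SH^2$ times the largest value of $\phi$ among the pairs already selected while planning $\pi_k$. On \MC{} we need only that
\begin{equation}\label{eq:plus}
\phi^+\le 4\sqrt S H^2\max_{s',\ t'\ge t_0}\phi(s',\pi_k(s',t')),
\end{equation}
where an empty maximum is zero.

\medskip\noindent\textbf{Remark}: two details of \citet{ZB18} require a reading, and we adopt the one their proof uses. First, their pseudocode initializes $\phi^+$ only once, which would leave it infinite forever. Their analysis (Section~6.3.3 and Appendix~A.3) computes it afresh in each episode, and so do we. Second, their text takes the maximum over subsequent states, so that \eqref{eq:plus} holds for arbitrary initial states. Their pseudocode also includes the states already processed at the current timestep. For that version \eqref{eq:plus} requires $t_0=1$, which their proof assumes as well: Appendix~B.1 bounds the visit probabilities below by $\mu_{\min}$ at every timestep. Our bandit bound covers both versions, and our MDP bound does not depend on either detail.

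\section{Theoretical Result}
\begin{theorem}\label{thm:main}
Run \ubevs{} on any stationary episodic MDP, with any nonnegative correction $\phi^+$. With probability at least $1-\delta$, simultaneously for all $K$,
\begin{equation}\label{eq:mdp}
\Regret(K)\le 22\,LH\sqrt{SAT}+44\,L^2S^2AH^2 .
\end{equation}
On \MC{}, with $\phi^+$ as in \eqref{eq:plus}, the same event also gives
\begin{equation}\label{eq:cmab}
\Regret(K)\le 44\,L\sqrt{SAT}+1200\,L^2\,\frac{S^{3/2}AH^{5/2}}{\sqrt{\mu_{\min}}} .
\end{equation}
\end{theorem}
This implies both bounds in \eqref{eq:old}. The last term of each has disappeared, and the remaining lower order term of the bandit bound is smaller by a factor $\sqrt S$.

\section{Analysis}
We measure all errors by a single width, which is finite even for unvisited pairs. For $k\le K$ let
\[
\eps(x)=\sqrt{\frac{2L}{n(x)+H}} .
\]
Since $2\ln\ln\max\{e,n\}\le\ln T$ for $n\le T$, we have
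\begin{equation}\label{eq:width}
\phi(x)^2\le\frac{L}{n(x)}\le\eps(x)^2\ \text{ if } n(x)\ge H,
\qquad
H\eps(x)^2\ge1\ \text{ if } n(x)<H .
\end{equation}
Let $u_k$ be the larger of the conditional expectations of $\sum_{t=1}^H\eps_k(x_{tk})^2$ given $\mathcal H_k$ and given $(\mathcal H_k,s_{1k})$. The following lemma, proved in Appendix~\ref{app}, collects the concentration inequalities that we need.

\begin{lemma}\label{lem:event}
Outside a failure event of probability at most $\delta$, the following hold for all $K$, all episodes $k\le K$, all pairs $x$ with $n(x)\ge1$, and all $t\in[H]$, $s'$ and $\theta\in\mathbb R$:
\begin{align}
|\hat r(x)-r(x)|&\le\phi(x),\label{eq:R}\\
\big|(\hat p(x)-p(x))^\top(V^*_{t+1}\vee\theta)\big|&\le(\max V^*_{t+1}-\theta)_+\,\phi(x),\label{eq:V}\\
\hat p(s'\mid x)-p(s'\mid x)&\le p(s'\mid x)/H+HL/n(x),\label{eq:P}\\
u_1+\dots+u_K&\le16L^2SA.\label{eq:U}
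\end{align}
\end{lemma}
For the rest of this section we assume that the failure event does not occur, and we fix $k\le K$. The argument $x$ is omitted when it is clear.

\subsection{Optimism by Truncation}
Define $W_t=V_t^*\vee\min\tilde V_t$.

\begin{lemma}\label{lem:opt}
We have $V_t^*\le W_t\le\tilde V_t$ for $t\le H+1$. Moreover, for $t\in[H]$ and every visited $x=(s,a)$,
\begin{equation}\label{eq:W}
\big|(\hat p-p)^\top W_{t+1}\big|\le c_t(s)\,\phi .
\end{equation}
\end{lemma}
\begin{proof}
All three vectors vanish at timestep $H+1$. Assume that $V^*_{t+1}\le W_{t+1}\le\tilde V_{t+1}$, and take $\theta=\min\tilde V_{t+1}$. Then $(\max V^*_{t+1}-\theta)_+\le\rng\tilde V_{t+1}\le c_t(s)$ by \eqref{eq:c}, so \eqref{eq:V} gives \eqref{eq:W}. Hence
\[
\hat p^\top\tilde V_{t+1}+c_t(s)\phi\ \ge\ \hat p^\top W_{t+1}+c_t(s)\phi\ \ge\ p^\top W_{t+1}\ \ge\ p^\top V^*_{t+1},
\]
and $\hat r+\phi\ge r$ by \eqref{eq:R}. Every pair, visited or not, also satisfies $1\ge r$ and $\max\tilde V_{t+1}\ge p^\top V^*_{t+1}$. Thus $Q_t(x)\ge r(x)+p(x)^\top V^*_{t+1}$ for all $x$. Maximizing over actions gives $V^*_t\le\tilde V_t$, and therefore $V_t^*\le W_t\le\tilde V_t$.
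\end{proof}

\subsection{Error of the Optimistic Value Function}
Let $D_t=\tilde V_t-V_t^{\pi_k}$ and $b_k=1+\max_{s,t}c_t(s)$. We have $0\le D_t\le H$ by Lemma~\ref{lem:opt}, and $b_k\le H$ by \eqref{eq:c}.

\begin{lemma}\label{lem:rec}
For all $s$ and $t$, with the expectation taken over a trajectory of $\pi_k$,
\[
D_t(s)\le e\,\E\Big[\sum_{\tau=t}^H\big(2b_k\,\eps(x_\tau)+SH^2\eps(x_\tau)^2\big)\ \Big|\ s_t=s\Big].
\]
\end{lemma}
\begin{proof}
Let $x=(s,\pi_k(s,t))$. Since $(1+1/H)^H\le e$, it is enough to prove and iterate the inequality
\begin{equation}\label{eq:step}
D_t(s)\le(1+1/H)\,p^\top D_{t+1}+2b_k\eps+SH^2\eps^2 .
\end{equation}
If $n(x)<H$, the last term is at least $H$ by \eqref{eq:width}, so \eqref{eq:step} holds. Otherwise
\begin{align*}
D_t(s)&\stackrel{(a)}{\le}p^\top D_{t+1}+(2+c_t(s))\phi+(\hat p-p)^\top W_{t+1}+(\hat p-p)^\top(\tilde V_{t+1}-W_{t+1})\\
&\stackrel{(b)}{\le}p^\top D_{t+1}+2b_k\phi+\frac1H\,p^\top D_{t+1}+\frac{SH^2L}{n}.
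\end{align*}
Step $(a)$ subtracts $V_t^{\pi_k}(s)=r+p^\top V^{\pi_k}_{t+1}$ from \eqref{eq:Q} and uses \eqref{eq:R}. Step $(b)$ applies \eqref{eq:W} to the third term and \eqref{eq:P} to the fourth, using $0\le\tilde V_{t+1}-W_{t+1}\le D_{t+1}\le H$. Now \eqref{eq:width} gives \eqref{eq:step}.
\end{proof}

\subsection{Size of the Exploration Bonus on \MC{}}
So far the MDP was arbitrary. The bandit structure serves only to improve on the bound $b_k\le H$.

\begin{lemma}\label{lem:bonus}
On \MC{} we have $b_k\le2+13z$, where $z=H^2\sqrt{Su_k/\mu_{\min}}$.
\end{lemma}
\begin{proof}
As $b_k\le H$, we may assume that $z<H$. Consider a pair $x=(s,\pi_k(s,t))$ with $t\ge t_0$. By \eqref{eq:bandit} we have $\mu_{\min}\eps(x)^2\le u_k$, that is,
\[
\sqrt SH^2\eps(x)\le z .
\]
In particular $H\eps(x)^2<1$, so $\phi(x)\le\eps(x)$ by \eqref{eq:width}. Thus \eqref{eq:plus} gives $\phi^+\le4z$. For $t\ge2$, Lemmas~\ref{lem:opt} and~\ref{lem:rec} with $b_k\le H$ give
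\[
0\le\tilde V_t-V_t^*\le D_t\le e\,(2z+z^2/H)\le9z .
\]
Hence $\rng\tilde V_t\le\rng V_t^*+9z\le1+9z$ for $t\ge2$, and every $c_t(s)$ is at most $1+13z$.
\end{proof}

\subsection{Regret Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By optimism, Lemma~\ref{lem:rec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:master}
\Regret(K)\le\sum_{k=1}^KD_{1k}(s_{1k})\le e\sum_{k=1}^K\big(2b_k\sqrt{Hu_k}+SH^2u_k\big).
\end{equation}
By \eqref{eq:U} we have $\sum_ku_k\le16L^2SA$, and so $\sum_k\sqrt{Hu_k}\le(T\sum_ku_k)^{1/2}\le4L\sqrt{SAT}$. Substituting $b_k\le H$ in \eqref{eq:master} proves \eqref{eq:mdp}. On \MC{} we substitute Lemma~\ref{lem:bonus} instead and use $S\le\sqrt{S/\mu_{\min}}$:
\[
\Regret(K)\le4e\underbrace{\sum_k\sqrt{Hu_k}}_{\le\,4L\sqrt{SAT}}+\,27e\,H^{5/2}\sqrt{\frac{S}{\mu_{\min}}}\underbrace{\sum_ku_k}_{\le\,16L^2SA}.
\]
This proves \eqref{eq:cmab}.
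\end{proof}

\section{Discussion, Related Work and Future Work}
The reason why the theorem holds was identified by \citet{ZB18}: on a bandit $V^*$ has range at most one, and $\tilde V$ approaches it because every context keeps recurring. Lemma~\ref{lem:bonus} is our version of that argument. The recursion with factor $1+1/H$ is due to \citet{AOM17}, and the comparison of expected with realized visits follows \citet{DLB17}. What we add is the truncation $W_t$, and the use of one quantity $u_k$ for the leading term, the lower order term and the least visited pair. As a result we need no $\ell_1$ confidence set, no good sets or good episodes, and no second regret analysis.

The truncation has several relatives. \citet{And69} obtained confidence limits for a mean from a band around the empirical distribution function. His upper limit does not involve the lower end of the support, which is the effect exploited in Lemma~\ref{lem:opt}. Such bands have been used to design optimistic algorithms for risk-sensitive objectives \citep{KDTB20,LL24}. \citet{FPLO18} truncate value functions inside the algorithm, using a known bound on the range, whereas $W_t$ appears only in the proof. \citet{ZJD21} avoid correction terms by designing a bonus that makes the update monotone, and recent work continues that approach \citep{ZBZC26,ZZFD26}. Here the bonus was given, and Lemma~\ref{lem:opt} shows that its correction can be deleted: Theorem~\ref{thm:main} holds with $\phi^+=0$ and arbitrary initial states.

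The \textsc{Euler} algorithm \citep{ZB19} attains the bandit rate with no dependence on $\mu_{\min}$, using variance-based bonuses and a second, pessimistic value function. It would be interesting to see whether truncation gives an equally short proof of such a bound for a bonus built from ranges alone.

\section{Conclusion}
Both regret bounds for \ubevs{} are instances of inequality \eqref{eq:master}. They differ only in the multiplier $b_k$, which is at most $H$ on any MDP and at most $2$ plus a lower order quantity on a contextual bandit.

\appendix
\section{The Failure Event and Its Probability}\label{app}
We rely on three classical inequalities.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz} (DKW; \citealp{Mas90}, with a short proof in \citealp{Ree24}). If $F_n$ is the empirical distribution function of $n$ i.i.d.\ samples from any distribution function $F$, then $\Prob(2n\|F_n-F\|_\infty^2>v)\le2e^{-v}$ for all $v\ge0$.
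\item \emph{Doob}. A nonnegative submartingale satisfies $\Prob(\max_{n\le N}M_n\ge1)\le\E M_N$.
\item \emph{Ville}. A nonnegative supermartingale with $M_0=1$ satisfies $\Prob(\sup_nM_n>1/\eta)\le\eta$.
\end{itemize}

\subsection{Auxiliary Lemmas}
Both lemmas are of a standard kind. Time-uniform DKW bounds appear, for example, in \citet{HR22}; we prove one that fits the constants in $\phi$.

\begin{lemma}\label{lem:dkw}
Let $\ell\ge3$, and let $F_n$ be the empirical distribution function of the first $n$ terms of an i.i.d.\ sequence with distribution function $F$. With probability at least $1-8e^{-\ell}$,
\[
n\|F_n-F\|_\infty^2\le2\ln\ln\max\{e,n\}+\ell\qquad\text{for all }n\ge1 .
\]
\end{lemma}
\begin{proof}
The claim is trivial for $n\le3$. Fix $j\ge2$ and put $N=2^{j+1}$ and $y=2\ln(j\ln2)+\ell$. The process $Z_n=n\|F_n-F\|_\infty$ is a supremum of absolute values of martingales, hence a submartingale. By convexity, so is $M_n=(2Z_n^2/N-y+1)_+$. A violation at some $n\in[2^j,N)$ implies $Z_n^2\ge Ny/2$, and so $M_n\ge1$. By Doob and DKW, this has probability at most
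\[
\E M_N\le\int_{y-1}^\infty2e^{-v}\,dv=\frac{2e^{1-\ell}}{(j\ln2)^2}.
\]
The sum over $j\ge2$ is less than $8e^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, let $m_i=\E[X_i\mid\mathcal F_{i-1}]$, and fix $\lambda\in\mathbb R$ and $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
\lambda\sum_{i\le n}X_i\le(e^\lambda-1)\sum_{i\le n}m_i+\ln(1/\eta)\qquad\text{for all }n .
\]
\end{lemma}
\begin{proof}
By convexity, $\E[e^{\lambda X_i}\mid\mathcal F_{i-1}]\le1+(e^\lambda-1)m_i\le\exp((e^\lambda-1)m_i)$. Apply Ville's inequality to $M_n=\exp\sum_{i\le n}(\lambda X_i-(e^\lambda-1)m_i)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}
As usual, we may draw in advance an i.i.d.\ sequence of outcomes (reward and next state) for each pair $x$, and reveal the $i$-th outcome at the $i$-th visit. A bound that holds for all sample sizes then holds for the random size $n_k(x)$. Put $\eta=\delta/(9S^2A)$, so that $\ln(1/\eta)\le L$ for every $K$.

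\paragraph{Inequalities \eqref{eq:R} and \eqref{eq:V}.}
For each $x$, apply Lemma~\ref{lem:dkw} with $\ell=\ln(27HSA/\delta)$ to the rewards, and to the values $V^*_{t+1}(s')$ of the next states for each $t<H$. The case $t=H$ is trivial. There are $HSA$ sequences, so with probability at least $1-8\delta/27$ all of their empirical distribution functions stay within $\phi(x)$ of the true ones. If $Y\le B$ has distribution function $F$ and $\theta\le B$, then
\[
\E[Y\vee\theta]=B-\int_\theta^BF(y)\,dy .
\]
Hence the empirical and true means of $Y\vee\theta$ differ by at most $(B-\theta)\phi(x)$. For $\theta>B$ they coincide. Taking $B=1$ and $\theta=0$ gives \eqref{eq:R}, and taking $B=\max V^*_{t+1}$ gives \eqref{eq:V}.

\paragraph{Inequality \eqref{eq:P}.}
For each $x$ and $s'$, apply Lemma~\ref{lem:chernoff} with $\lambda=1/H$ to the indicators that the next state is $s'$. Then use $e^\lambda-1\le\lambda+\lambda^2$ and divide by $\lambda n$.

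\paragraph{Inequality \eqref{eq:U}.}
Let $X_k=\sum_{t=1}^H1/(n_k(x_{tk})+H)\in[0,1]$. Since $y\le2\ln(1+y)$ on $[0,1]$,
\[
\sum_{k\le K}X_k=\sum_x\sum_{k\le K}\frac{n_{k+1}(x)-n_k(x)}{n_k(x)+H}\le2\sum_x\ln\frac{n_{K+1}(x)+H}{H}\le2SA\ln(K+1)\le LSA .
\]
Lemma~\ref{lem:chernoff} with $\lambda=-1$ then gives $\sum_{k\le K}m_k\le2(LSA+L)\le4LSA$. We apply it twice, with $m_k=\E[X_k\mid\mathcal H_k]$ and with $m_k=\E[X_k\mid\mathcal H_k,s_{1k}]$. As $u_k$ is at most $2L$ times the sum of these two expectations, \eqref{eq:U} follows.

\medskip
None of the events above depends on $K$, and the total failure probability is at most $8\delta/27+(S^2A+2)\eta<\delta$. \qed

\end{document}
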